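# Locating the Phase Transition in Submodular Predictive Control of Discrete-time SIS Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask for which values of its tuning weight $\mu$ the predictive controller of Watkins and Pappas ends an epidemic quickly. For every phase-type recovery law shared by the nodes, the worst-case threshold is exactly $\mu=1/2$. Below it, the mean extinction time on any network is logarithmic in the number of nodes and the ratio of edge costs. Above it, the time can be exponential. We then locate the transition of an individual network. This part concerns the standard SIS process with costs proportional to transmission hazards, a bound on the total hazard at each node, and edge hazards at most a small multiple of $1/\log n$. Up to an arbitrarily small margin in the parameters, a min–max formula over subgraphs separates at most near-linear extinction time from survival for a time exponential in the inverse edge hazard. On supercritical regular graphs in this class the critical weight is $1/2$, and just above it the controller stops every small outbreak but sustains a fully established one.

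## I. Introduction

A feedback controller for an epidemic is useful only if the epidemic ends, and for stochastic network models this has been certified in a few settings. It was shown in [1], [2] that the curing budget needed for fast extinction is tied to the CutWidth of the graph. It was shown in [3] that curing by a priority order succeeds once the budget is large enough. For predictive controllers, a guarantee is usually obtained by adding a decay constraint to the optimization, as in [4] for a stochastic process and recently in [5] for a deterministic one.

The controller of Watkins and Pappas [6], which is the closest work to ours, has no such constraint. It minimizes $\mu$ times the present cost of protection plus $1-\mu$ times the cost of protecting everyone afterwards. It was shown in [6] that this objective is submodular, so that each action can be computed exactly. The closed loop was examined by simulation on one network, where its behavior changed abruptly for $\mu$ between $0.8$ and $0.9$, and the selection of $\mu$ was left open.

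It is natural to ask which property of the network sets the position of this transition. Spectral conditions such as those of [7] do not answer this. The protected set changes at every step, and it solves a global combinatorial problem whose data are random.

***Statement of Contributions:*** *We know of no earlier bound on the extinction time of this closed loop.* We first show that $1/2$ is the exact worst-case threshold for every common recovery law (Theorem 1). Under Assumption 1 below, we show that the closed loop is monotone in $\mu$ when ties favor exposure (Theorem 2). We also define a critical value and compute it by peeling (Theorem 3).

The main result is Theorem 4. Under Assumption 1, on a graph of any shape whose edges are sufficiently weak, this value is the threshold of the exact stochastic process, up to a small margin. Theorems 2–4 do not cover the sparse example simulated in [6].

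The proofs borrow the cost improvement argument for rollout [8], Topkis's comparison of minimizers [9], the duality between dense subgraphs and fractional orientations [10], and the peeling argument for graph degeneracy [11].

## II. Problem Statement

Sections II-A and II-B recall the process and the actuation of [6]. Section II-C states the tuning problem.

### A. Epidemic Model

The graph has node set $\mathcal V$, with $|\mathcal V|=n$, and at least one edge. We write $X_i=1$ if node $i$ is infected in state $X$, and $X_i=0$ otherwise. The number of infected nodes is $|X|$.

An unprotected susceptible node $i$ becomes infected at the next step if $Y_{ij}=1$ for some infected neighbor $j$. The variables $Y_{ij}$ are Bernoulli$(\beta_{ij})$, independent over ordered pairs and times. A newly infected node enters a fixed compartment of a finite Markov chain. It follows that chain, independently of everything else, until it is absorbed in the susceptible compartment. Absorption is almost sure from every compartment. The chain is the same for all nodes, and we call it the *recovery law*.

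### B. Actuation Model

Let $C=(c_{ij})$ be the symmetric matrix of costs, positive on edges and zero elsewhere, and let $d_i=\sum_jc_{ij}$. Protecting a set $\mathcal P$ prevents its susceptible members from being infected in the current step, at cost
$$\operatorname{Cost}(\mathcal P|X)=\sum_{i\in\mathcal P}(1-X_i)(CX)_i .$$
Protecting everyone costs $\operatorname{cut}(X)$, the weight of the edges with exactly one infected end. A susceptible node with an infected neighbor is *at risk*. It is *exposed* if it is at risk and unprotected.

### C. Tuning Problem

Let $\mathcal H_i$ be the number of steps until node $i$ is first susceptible. The expected cost of protecting everyone forever is
$$J(X)=\sum_{\{i,j\}}c_{ij}\,\mathbb E\big[\,|\mathcal H_i-\mathcal H_j|\;\big|\;X\big].$$
For $\mu\in[0,1)$, put $\lambda=\mu/(1-\mu)$. The controller of [6] chooses $\mathcal P$ to minimize
$$\lambda\operatorname{Cost}(\mathcal P|X)+Q(\mathcal P|X),\qquad Q(\mathcal P|X)=\mathbb E_{\mathcal P}[J(X^+)\mid X].\tag{1}$$
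Ties are broken by an arbitrary fixed rule unless we say otherwise. *We wish to know how the extinction time $T$ of the closed loop depends on $\lambda$.* Note that $\mu=1/2$ corresponds to $\lambda=1$.

All results except Theorem 1 use the following assumption.

**Assumption 1 (Standard SIS with Proportional Costs).** *There is one infected compartment, with recovery probability $\delta\in(0,1)$. Moreover, $\beta_{ij}=1-e^{-c_{ij}}$ and $d_i\le D:=\log(1/\delta)$ for all $i,j$.*

The condition on $\beta_{ij}$ holds, after a change of cost unit, if every contact uses one barrier and transmits independently with a common probability. The degree bound says that being susceptible now never makes a node more likely to be infected at the next step.

## III. The Critical Weight of the Predictive Controller

Section III-A defines the critical value, and Section III-B treats the worst case. Section III-C reduces the controller's decision to inequalities at single nodes. Section III-D gives the probabilistic estimates, and Section III-E proves the main result.

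### A. Mathematical Preliminaries

Vector inequalities are coordinatewise. We write $C_U$ for the principal submatrix on $U$, $\rho$ for spectral radius, and $1_U$ for the diagonal projection onto $U$. The letter $K$ denotes a large constant that may change between occurrences. It never depends on the network.

Define
$$p(s)=1-e^{-s},\qquad f(s)=\frac{p(s)}{\delta+p(s)},\qquad g(s)=\frac{s}{p(s)},\qquad \kappa=\frac2{2-\delta}.$$
The function $f$ is increasing and strictly concave, with $f(0)=0$ and $f'(0)=1/\delta$. The function $g$ is increasing and $1$-Lipschitz, with $g(0)=1$.

For $x\in[0,1]^n$, let $z_i(x)=(1-x_i)p((Cx)_i)$. Under Assumption 1 we have $p((Cx)_i)\le1-\delta$, so the map $x\mapsto(1-\delta)x+z(x)$ is nondecreasing. Summing two geometric series on each edge gives
$$\delta J(x)=\sum_id_ix_i-\frac\kappa2x^\top Cx\tag{2}$$
for binary $x$. We use (2) to extend $J$ to $[0,1]^n$.

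**Definition 1 (Endemic Sets).** *The profile $x^U$ of $U\subseteq\mathcal V$ is the largest solution in $[0,1]^n$ of $x=1_Uf(Cx)$. A nonempty set $U$ is endemic if $x^U$ is positive on $U$.* •

This is the usual mean-field equilibrium (compare [12]) when all nodes outside $U$ are protected. It satisfies $z_i(x^U)=\delta x^U_i$ on $U$. By Tarski's fixed point theorem, it exists and dominates every $x$ with $x\le1_Uf(Cx)$. It therefore increases with $U$ and with $C$.

On each connected component of $U$, the profile is positive if the spectral radius exceeds $\delta$, and zero otherwise. Indeed, in the first case a small multiple of the Perron vector is a subsolution. Conversely, a nonzero solution on a component is positive there and satisfies $\delta x<Cx$.

For an endemic set $U$ with profile $x$, and nonempty $A\subseteq U$, put
$$\Gamma(A)=J(x)-J(x-\delta1_Ax),\qquad \Pi(A)=\sum_{i\in A}(1-x_i)(Cx)_i .$$
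These are the future saving and the present price of protecting $A$ for one step at the equilibrium.

**Definition 2 (Critical Value).** *With $\min\emptyset=\infty$, let*
$$\Lambda(U)=\max_{\emptyset\ne A\subseteq U}\frac{\Gamma(A)}{\Pi(A)},\qquad \lambda_c(C)=\min_{U\text{ endemic}}\Lambda(U).\quad\bullet$$

Expanding (2) and using $\kappa\delta/2=\kappa-1$ gives the explicit form
$$\Lambda(U)=1+\max_{\emptyset\ne A\subseteq U}\frac{\sum_{i\in A,\,j\notin A}c_{ij}\big(x_i-x_j-(\kappa-1)x_ix_j\big)}{\sum_{i\in A}(1-x_i)(Cx)_i}.\tag{3}$$
The choice $A=U$ shows that $\lambda_c\ge1$. These definitions do not need the degree bound, and we also apply them to multiples $aC$ of the matrix.

### B. A Threshold Common to All Networks

**Theorem 1 (Worst-case Threshold).** *Fix a recovery law.*

*(a) If $\lambda<1$, then for every graph, all transmission probabilities and every initial state,*
$$\mathbb E T\le\frac{K}{1-\lambda}\log\frac{n\,c_{\max}}{c_{\min}}.$$
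*Here $c_{\max}$ and $c_{\min}$ are the extreme edge costs, and $K$ depends only on the recovery law.*

*(b) If $\lambda>1$, then for all large $n$ the complete graph, with suitable equal costs, transmission probabilities and initial state, satisfies $\Pr(T\le e^{n/K})\le e^{-n/K}$. Here $K$ also depends on $\lambda$.*

**Proof:** *Part (a).* Compare the optimal action with total protection, for which $Q=J(X)-\operatorname{cut}(X)$. This gives
$$\mathbb E[J(X^+)\mid X]\le J(X)-(1-\lambda)\operatorname{cut}(X).$$
If $\mathcal H_i\ne\mathcal H_j$, the edge $\{i,j\}$ is cut after $\min(\mathcal H_i,\mathcal H_j)$ steps, whatever the controller does. There are finitely many pairs of compartments, so there are $\ell$ and $b>0$ such that for every pair
$$\Pr\big(\mathcal H_i\ne\mathcal H_j,\ \min(\mathcal H_i,\mathcal H_j)<\ell\big)\ge b\,\mathbb E|\mathcal H_i-\mathcal H_j|.$$
Summing the drift over $\ell$ steps yields
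$$\mathbb EJ(X(t+\ell))\le\big(1-b(1-\lambda)\big)\,\mathbb EJ(X(t)).$$
The positive values of $J$ lie in $[c_{\min}/K,\,Kn^2c_{\max}]$. By Markov's inequality, the time to reach $J=0$ obeys the stated bound. From then on, adjacent nodes have equal remaining infection times, so no further infection occurs. The time left is $\max_i\mathcal H_i$, whose mean is at most $K\log n$.

*Part (b).* Let $m$ be the mean duration of an infection, and choose $d$ with $1<md<\lambda$. Put $c_{ij}=d/(n-1)$ and $\beta_{ij}=p(c_{ij})$. Exposing an at-risk node with $(CX)_i=s$ lowers the first term of (1) by $\lambda s$. It raises the second by at most $p(s)md<\lambda s$. Hence the closed loop is the uncontrolled process.

Start with $\lfloor n/2\rfloor$ infected nodes. Choose $\ell$ so that $\Pr(\mathcal H_i\le\ell)\ge1/2$ from every compartment. Node $i$ is susceptible after $\ell$ steps if $\mathcal H_i\le\ell$ and all $Y_{ij}$ vanish during those steps. These events are independent over $i$. With $\sigma=e^{-d\ell}/4$, Hoeffding's inequality shows that at each time $|X(t)|\le(1-\sigma)n$, except with probability $e^{-n/K}$. For $t<\ell$ we use the initially susceptible nodes.

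Now let $\psi(X)=\sum_i\mathbb E[\mathcal H_i|X]$, so that $|X|\le\psi(X)\le K|X|$. We have
$$\mathbb E[\psi(X^+)|X]=\psi(X)-|X|+m(n-|X|)\,p\big(d|X|/(n-1)\big).$$
Since $md>1$, this is at least $(1+1/K)\psi(X)$ when $|X|\le\alpha_0n$, for a small constant $\alpha_0$. When $\alpha_0n\le|X|\le(1-\sigma)n$, it is at least $2\alpha n$, for a constant $\alpha\in(0,1/4]$.

Given $X$, the variable $\psi(X^+)$ is a sum of $n$ independent bounded terms. So if $\psi(X)\ge\alpha n$ and $|X|\le(1-\sigma)n$, then $\psi(X^+)\ge\alpha n$ except with probability $e^{-n/K}$. A union bound over time finishes the proof. •

### C. Structure of Optimal Sets of Protected Nodes

Assumption 1 is in force from now on. If $E$ is the exposed set, the coordinates of $X^+$ are independent with mean $y=(1-\delta)X+1_Ez(X)$. As $J$ is affine in each coordinate, $Q=J(y)$. Thus $\delta$ times the objective (1) equals, up to a term independent of $E$,
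$$G(y)=\delta J(y)-\lambda\delta\sum_ig((CX)_i)\,y_i.\tag{4}$$

**Theorem 2 (Monotonicity of the Closed Loop).** *Under Assumption 1, every state has a largest optimal exposed set. Suppose the controller selects it. If $\lambda\le\lambda'$ and $X(0)\le X'(0)$, the two closed loops can be coupled so that $X(t)\le X'(t)$ for all $t$.*

**Proof:** Exposed sets correspond to the vertices of the box between $(1-\delta)X$ and $(1-\delta)X+z(X)$. The function $G$ is continuous and submodular, so it has a largest minimizer $y$ on this box. It is affine in each coordinate, so $y$ is a vertex.

Define $G'$ and $y'$ in the same way for $X'\ge X$ and $\lambda'\ge\lambda$. Both corners of the box increase with the state. Hence $y\wedge y'$ lies in the first box and $y\vee y'$ in the second. Since $G'-G$ is nonincreasing,
$$G'(y\vee y')-G'(y')\le G'(y)-G'(y\wedge y')\le G(y)-G(y\wedge y')\le0 .$$
Maximality of $y'$ gives $y\le y'$. It remains to draw both next states from the same independent uniform variables. •

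In particular, $T$ is stochastically nondecreasing in $\mu$. To find where it becomes large, we need a description of the optimal action that is stable under random fluctuations.

An *orientation* assigns to each edge numbers $\theta_{ij},\theta_{ji}\ge0$ with sum one. It *points out of* $B$ if $\theta_{ij}=1$ on all edges with $i\in B$ and $j\notin B$. It *points into* $B$ if $\theta_{ij}=0$ on these edges. Define the *score*
$$r_i(x;\theta,\lambda)=d_i-\kappa\sum_jc_{ij}\big[(1-\delta)x_j+\theta_{ij}z_j(x)\big]-\lambda\delta\,g((Cx)_i).$$

**Lemma 1 (Local Certificates).** *(a) If $\theta$ points out of $B$ and $r_i(X;\theta,\lambda)>0$ on $B$, the controller exposes no node of $B$.*

*(b) If $\theta$ points into $U$ and $r_i(X;\theta,\lambda)<0$ on $U$, the controller exposes every at-risk node of $U$.*

**Proof:** Write $z=z(X)$ and $S=CX$. For disjoint sets $E,F$ of at-risk nodes, enlarging the exposed set from $E$ to $E\cup F$ changes (4) by
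$$\Delta=\sum_{i\in F}z_i\big[d_i-\kappa(1-\delta)S_i-\lambda\delta g(S_i)\big]-\kappa\Sigma,$$
where $\Sigma$ sums $c_{ij}z_iz_j$ over the edges inside $E\cup F$ that meet $F$. The sum $\sum_{i\in F}z_ir_i$ is the same expression with $\Sigma$ replaced by $\Sigma_\theta=\sum_{i\in F}\sum_j\theta_{ij}c_{ij}z_iz_j$. Let $E^*$ be an optimal exposed set.

For (a), take $F=E^*\cap B$ and $E=E^*\setminus B$. Every edge counted in $\Sigma$ has full weight in $\Sigma_\theta$. If $F\ne\emptyset$, then $\Delta\ge\sum_Fz_ir_i>0$, contradicting optimality.

For (b), take $E=E^*$ and let $F$ be the remaining at-risk nodes of $U$. Every edge contributing to $\Sigma_\theta$ joins at-risk nodes of $U$, so it is counted in $\Sigma$. If $F\neq\emptyset$, then $\Delta\le\sum_Fz_ir_i<0$, again a contradiction. •

The next lemma supplies the orientations. It does not use the degree bound.

**Lemma 2 (Duality).** *Let $U$ be endemic with profile $x$, and let $A$ attain $\Lambda=\Lambda(U)$. There is an orientation pointing into $U$ with $r_i(x;\theta,\Lambda)\le0$ on $U$. For this orientation, equality holds on $A$, and $\theta_{ij}=1$ on all edges from $A$ to $U\setminus A$. In particular, $\Lambda\le\max_id_i/\delta$.*

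**Proof:** On $U$ we have $z_i(x)=\delta x_i$ and $\delta x_ig((Cx)_i)=(1-x_i)(Cx)_i$. For any $\theta$ pointing into $U$ and any nonempty $B\subseteq U$, expanding (2) therefore gives
$$\sum_{i\in B}x_ir_i(x;\theta,\lambda)=\Gamma(B)-\lambda\Pi(B)+\kappa\delta\sum_{i\in B,\ j\in U\setminus B}(1-\theta_{ij})c_{ij}x_ix_j.\tag{5}$$

Given a probability vector $u$ on $U$, put $\theta_{ij}=1$ on each edge inside $U$ with $u_i>u_j$. The last term of (5) then vanishes on every level set $B=\{i:u_i>t\}$. Integrating over $t$ gives $\sum_iu_ix_ir_i(x;\theta,\Lambda)\le0$.

This expression is affine in $u$ and in $\theta$. By the minimax theorem, a single $\theta$ pointing into $U$ satisfies the inequality for all $u$. This is the first claim.

For this $\theta$, take $B=A$ and $\lambda=\Lambda$ in (5). The left side is a sum of nonpositive terms, and the right side is a sum of nonnegative terms. All of them must vanish. Finally, $r_i=0$ implies $\Lambda\delta\le d_i$. •

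Call a vector $w$ a *local weight* if, for some $i$, we have $0\le w_j\le c_{ij}$ for all $j$.

**Lemma 3 (Stability of Scores).** *For each $x\in[0,1]^n$ and each orientation $\theta$, there is a set $\mathcal W(x,\theta)$ of at most $2n$ local weights with the following property. If $y\in[0,1]^n$, $\gamma\ge0$, and $w^\top(y-x)\le\gamma$ for all $w\in\mathcal W(x,\theta)$, then for every $i$,*
$$r_i(y;\theta,\lambda)\ge r_i(x;\theta,\lambda)-(2+2D+\lambda)\gamma .$$
*If instead $w^\top(y-x)\ge-\gamma$ for all such $w$, then $r_i(y;\theta,\lambda)\le r_i(x;\theta,\lambda)+(2+2D+\lambda)\gamma$. In particular, scores are nonincreasing in $x$.*

**Proof:** Put $s=Cx$. Take the rows of $C$, together with the vectors $w^i$ given by $w^i_j=c_{ij}(1-\delta-\theta_{ij}p(s_j))$. These are local weights because $p(s_j)\le1-\delta$.

In the first case, $(Cy)_j\le s_j+\gamma$ for all $j$. Since $p$ is increasing and $1$-Lipschitz,
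$$\sum_jc_{ij}\big[(1-\delta)y_j+\theta_{ij}z_j(y)\big]\le(w^i)^\top y+\sum_jc_{ij}\theta_{ij}p(s_j)+D\gamma .$$
The right side exceeds the value of the left side at $x$ by at most $(1+D)\gamma$. Also $g((Cy)_i)\le g(s_i)+\gamma$ and $\kappa\le2$, which proves the bound. The second case is symmetric. Monotonicity is the case $\gamma=0$. •

The minimum in Definition 2 ranges over exponentially many sets, but it can be found by *peeling*. Start from $U_0=\mathcal V$, and let $x^k$ be the profile of $U_k$. If $x^k=0$, stop and put $k^*=k$. Otherwise the support $W_k$ of $x^k$ is endemic and is a union of components of $U_k$. Let $A_k$ attain $\Lambda_k:=\Lambda(W_k)$, and put $U_{k+1}=U_k\setminus A_k$.

**Theorem 3 (Computing the Critical Value).** *Under Assumption 1, $\lambda_c(C)=\min_{k<k^*}\Lambda_k$.*

**Proof:** Clearly $\lambda_c\le\Lambda_k$ for every $k$. Conversely, let $W$ be endemic. It is not contained in $U_{k^*}$, so there is a first $k$ with $B:=W\cap A_k\ne\emptyset$. Then $W\subseteq U_k$, so $x^W\le x^k$ and $W\subseteq W_k$.

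Take $\theta$ from Lemma 2 for $W_k$ and $A_k$. By Lemma 3, $r_i(x^W;\theta,\Lambda_k)\ge0$ on $B$. Redirecting the boundary edges of $W$ into $W$ can only increase these scores. Now apply (5) to $W$ and $B$. Its last term vanishes, so $\Lambda(W)\ge\Lambda_k$. •

Peeling takes at most $n$ rounds. Each needs one equilibrium and, by (3), one parametric minimum cut problem.

### D. Comparing the Process with Endemic Profiles

Let $\varepsilon=\max_{i,j}c_{ij}$ and fix $\eta\in(0,1/2]$. Every local weight satisfies $\|w\|_2^2\le\varepsilon D$.

A profile may have arbitrarily small entries, and near such entries the infection pressure is not concentrated relative to its mean. We therefore treat the nodes of low pressure by a linear comparison.

**Lemma 4 (Accumulated Noise).** *Let $L\subseteq\mathcal V$, $a\in(0,1]$ and $\sigma>0$ satisfy $a\rho(C_L)\le\delta-\sigma$. Then $\bar M=(1-\delta)I+a1_LC$ satisfies $\|\bar M^t\|_2\le K(1-\sigma/2)^t$.*

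*Let $Z(t)\in\{0,1\}^n$ have independent coordinates given the past, and put $\xi(t)=Z(t)-\mathbb E[Z(t)\mid\text{past}]$. For deterministic matrices $0\le M_t\le\bar M$, define*
$$N(0)=\xi(0),\qquad N(t+1)=M_tN(t)+\xi(t+1).$$
*Then $\Pr(|w^\top N(t)|>\gamma)\le2e^{-\gamma^2/(K\varepsilon)}$ for every local weight $w$ and every $\gamma>0$. Here $K$ depends only on $\delta$ and $\sigma$.*

**Proof:** The matrix $\bar M$ is block triangular. Its two diagonal blocks are symmetric with norm at most $1-\sigma$, and the remaining block has norm at most $D$. So $\|\bar M^t\|_2\le(1-\sigma)^t+tD(1-\sigma)^{t-1}$.

Next, $w^\top N(t)=\sum_{k\le t}w_k^\top\xi(k)$ for deterministic vectors $w_k$ with $\|w_k\|_2\le\|\bar M^{t-k}\|_2\|w\|_2$. Thus $\sum_k\|w_k\|_2^2\le K\varepsilon$. The Azuma–Hoeffding inequality, applied one coordinate at a time, gives the tail bound. •

In the next two lemmas, all constants depend only on $\delta$ and $\eta$.

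**Lemma 5 (Upper Comparison).** *Let $x$ be the profile of $U$ for the matrix $(1+\eta)C$. Consider the process on $C$, from any state, under any policy that always protects $\mathcal V\setminus U$. For every local weight $w$ and every $t\ge K\log n$,*
$$\Pr\big(w^\top(X(t)-x)>\eta\big)\le2(nt+1)e^{-1/(K\varepsilon)}.$$

**Proof:** *A strict supersolution.* Put $s=Cx$. Choose $\alpha\in(0,1]$ so that $f((1+\eta)u)\ge(1+\eta/2)u/\delta$ on $[0,\alpha]$. Let
$$L=\{i\in U:s_i\le\alpha\},\qquad H=U\setminus L,\qquad \sigma=\delta-\frac{\delta}{1+\eta/2}.$$
On $L$ we have $s_i\le(\delta-\sigma)x_i$. On each component of $U$, either $x$ is positive or the spectral radius of $C$ is at most $\delta/(1+\eta)$. Hence $\rho(C_L)\le\delta-\sigma$. Define $\bar M$ as in Lemma 4 with $a=1$.

Let $\gamma=\eta\alpha/4$. Put $q_i=\min\{1-\delta,\,p(s_i+2\gamma)\}$ on $H$, and $q_i=0$ elsewhere. On $H$ we have $s_i\in[\alpha,D]$, so
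$$q_i\le p((1+\eta/2)s_i)\le(1-1/K)\,p((1+\eta)s_i).$$
Consequently $(1-x_i)q_i\le(1-1/K)\delta x_i$ on $H$. Together with the bound on $L$, this gives a constant $\omega\in[1-\sigma/4,1)$ with
$$(\bar M-\operatorname{diag}q)\,x+q\le\omega x .$$

*A decreasing envelope.* Let $v=\zeta\sum_{k\ge0}\omega^{-k}\bar M^k\mathbf 1$. Then $v\ge\zeta\mathbf 1$ and $\bar Mv\le\omega v$. By Lemma 4, we may take $\zeta=1/(K\sqrt n)$ so that $Cv\le\gamma\mathbf 1$. Define
$$m_t=\max\{1,\omega^t/\zeta\},\qquad u(t)=m_t(x+v),$$
$$q_i(t)=\min\{1-\delta,\,m_tq_i\},\qquad M_t=\bar M-\operatorname{diag}q(t).$$
Then $0\le M_t\le\bar M$ and $u(0)\ge\mathbf 1$. Since $q\le q(t)\le m_tq$,
$$M_tu(t)+q(t)\le\omega m_t(x+v)\le u(t+1).$$

*Comparison.* Define $N$ from $X$ and $M_t$ as in Lemma 4. We claim that $X(t)\le u(t)+N(t)$ whenever $CN(k)\le\gamma\mathbf 1$ for all $k<t$. This holds at $t=0$.

Suppose that it holds at time $t$ and that $CN(t)\le\gamma\mathbf 1$. Then $CX(t)\le m_t(s+2\gamma\mathbf 1)$. By concavity of $p$, we get $p((CX(t))_i)\le q_i(t)$ on $H$. On $L$ we use $z_i(X)\le(CX)_i$, and outside $U$ there are no new infections. Hence
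$$X(t+1)\le M_tX(t)+q(t)+\xi(t+1)\le u(t+1)+N(t+1),$$
which proves the claim.

For $t\ge K\log n$ we have $m_t=1$, and the claim gives $w^\top(X(t)-x)\le\gamma+w^\top N(t)$. Since $2\gamma\le\eta$, Lemma 4 and a union bound finish the proof. •

**Lemma 6 (Lower Comparison).** *Let $U$ be endemic for $(1-\eta)C$, with profile $x$. Consider the process on $C$, from the fully infected state, under any policy that never protects a node of $U$. For every local weight $w$ and every $t\ge0$,*
$$\Pr\big(X(t)=0\ \text{ or }\ w^\top(X(t)-x)<-\eta\big)\le2(nt+2)e^{-1/(K\varepsilon)}.$$

**Proof:** Put $a_k=1-k\eta/5$ for $1\le k\le5$, and let $b=\delta/a_2$. Choose $R$ with $(\delta/a_3-b)\log R>D+b/2$. Then choose $\alpha>0$ so small that:

- $2\alpha\le1-\delta$ and $(1+2\alpha/\delta)a_5\le a_4$;
- $p(u)\ge a_4u$ on $[0,2\alpha]$;
- $f(a_1u)\ge u/b$ on $[0,\alpha R]$.

Let $F(u)=f(a_5u)$ for $u<\alpha$, and $F(u)=f(a_1u)$ for $u\ge\alpha$. As $F$ is nondecreasing, the equation $y=1_UF(Cy)$ has a largest solution $y$, which dominates every subsolution. In particular $y\ge x$, so $s=Cy$ is positive on $U$. Let $L=\{i\in U:s_i<\alpha\}$ and $H=U\setminus L$.

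*A spectral bound on $L$.* We claim that $\rho(C_L)\le\delta/a_3$. Suppose not, and let $v\ge0$ be a unit Perron vector of $C_L$. We round $v$ by averaging over scales, in the manner of proofs of Cheeger's inequality. On vectors supported in $L$ with entries in $\{0\}\cup[1,R]$, consider
$$\Xi(u)=u^\top Cu-b\|u\|_2^2-b\,|\operatorname{supp}u|.$$
Let $h(\tau)=\tau$ on $[1,R]$, and $h=0$ elsewhere. For $v_i,v_j>0$,
$$\int_0^\infty h(\tau v_i)h(\tau v_j)\frac{d\tau}{\tau^3}=v_iv_j\Big(\log R-\Big|\log\frac{v_i}{v_j}\Big|\Big)_+\ge v_iv_j\log R-\frac{v_i^2+v_j^2}2 .$$
For $i=j$ the integral equals $v_i^2\log R$. The integral of $\tau^{-3}$ over $\{\tau:h(\tau v_i)>0\}$ is at most $v_i^2/2$. Therefore
$$\int_0^\infty\Xi(h(\tau v))\frac{d\tau}{\tau^3}\ge(\rho(C_L)-b)\log R-D-\frac b2>0 .$$

It follows that a maximizer $u$ of $\Xi$ is nonzero. Fix $i$ in its support and put $\phi=(Cu)_i/b$. The terms of $\Xi$ involving $u_i$ are $b(2u_i\phi-u_i^2-1)$. Comparison with $u_i=0$ gives $\phi\ge1$. Optimality within $[1,R]$ then gives $u_i=\min\{\phi,R\}$. So $Cu\ge bu$.

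Let $y'=\alpha u/b$. On its support, $(Cy')_i\ge\alpha u_i\ge\alpha$, and so $F((Cy')_i)\ge f(a_1\alpha u_i)\ge y'_i$. Thus $y'$ is a subsolution, and $y\ge y'$. This gives $s_i\ge\alpha$ at a node of $L$, a contradiction. The claim follows. Since $\rho(C_U)>\delta/a_5$, it also shows that $H\ne\emptyset$.

*An affine lower process.* Define an affine map $\Phi$ by $\Phi_i=0$ outside $U$, and
$$\Phi_i(Z)=\begin{cases}(1-\delta)Z_i+(1-Z_i)\,p(a_1s_i),&i\in H,\\ (1-\delta-2\alpha)Z_i+e_i\,(CZ)_i,&i\in L,\end{cases}$$
where $e_i=(\delta+2\alpha)y_i/s_i\le a_4$. Then $\Phi(y)=y$. The linear part $M$ of $\Phi$ satisfies $0\le M\le(1-\delta)I+a_41_LC$. Lemma 4 applies, because $a_4\rho(C_L)\le\delta a_4/a_3<\delta$.

Let $\gamma=\alpha\eta/5$, and suppose that a binary vector $Z$ satisfies $\|C(Z-y)\|_\infty\le\gamma$. Then $(CZ)_i\ge a_1s_i$ on $H$, and $(CZ)_i\le2\alpha$ on $L$. By the choice of $\alpha$,
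$$0\le\Phi(Z)\le1_U\big[(1-\delta)Z+z(Z)\big].\tag{6}$$

Let $Z(0)$ have independent Bernoulli coordinates with mean $y$. Generate $X$ from independent uniform variables, one for each node and step. Put $Z_i(t+1)=1$ when the same variable is below $\Phi_i(Z(t))$. Define $N$ from $Z$ and $M$ as in Lemma 4.

Suppose that $\|CN(k)\|_\infty\le\gamma$ for all $k<t$. The right side of (6) is nondecreasing in $Z$ and at most $\mathbf 1$. Induction therefore gives $X(t)\ge Z(t)=y+N(t)$. So $w^\top(X(t)-x)\ge w^\top N(t)$, and $(CX(t))_i\ge\alpha+(CN(t))_i$ for a fixed $i\in H$. Since $\gamma<\min\{\alpha,\eta\}$, Lemma 4 and a union bound finish the proof. •

### E. Locating the Transition

**Theorem 4 (Threshold of the Closed Loop).** *For each $\delta\in(0,1)$ there is $K_0=K_0(\delta)$, and for each $\eta\in(0,1/2]$ there is $K=K(\delta,\eta)$, such that the following holds. Consider any network satisfying Assumption 1 with $\varepsilon\le1/(K\log n)$.*

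*(a) If $\lambda\le\lambda_c((1+\eta)C)-K_0\eta$, then from every initial state,*
$$\mathbb ET\le K(1+\varepsilon n)\log n .$$

*(b) If $\lambda\ge\lambda_c((1-\eta)C)+K_0\eta$, then from the fully infected state,*
$$\Pr\big(T\le e^{1/(K\varepsilon)}\big)\le e^{-1/(K\varepsilon)}.$$

**Proof:** We use two facts that follow from the formula for the score. First, a score decreases in $\lambda$ with slope at most $-\delta$. Second, for fixed $x$, $\theta$ and $\lambda\le2D/\delta$, the score computed for $aC$ is Lipschitz in $a\in[1/2,3/2]$, with a constant depending only on $\delta$. By Lemma 2, all values $\Lambda$ below are at most $2D/\delta$. The symbol $r_i$ always refers to $C$, and $K_1$ denotes a constant depending only on $\delta$. We take $K_0>K_1/\delta$.

*Extinction.* Run the peeling procedure for $(1+\eta)C$. By Definition 2, every $\Lambda_k$ is at least $\lambda+K_0\eta$.

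Order the layers as $A_0,\dots,A_{k^*-1},U_{k^*}$. Put $\theta_{ij}=1$ when $i$ lies in an earlier layer than $j$. Inside $A_k$, use the orientation of Lemma 2 for $W_k$. Inside the last layer, use any orientation. Then $\theta$ points out of $\mathcal V\setminus U_k$ for every $k$.

A neighbor of $A_k$ outside $W_k$ must lie in an earlier layer. So $\theta$ agrees with the orientation of Lemma 2 on all edges meeting $A_k$. The scores on $A_k$, computed for $(1+\eta)C$ at $(x^k,\theta,\Lambda_k)$, are therefore zero. Lemma 3 and the two facts above give
$$\max_{w\in\mathcal W(x^k,\theta)}w^\top(X-x^k)\le2\eta\quad\Longrightarrow\quad r_i(X;\theta,\lambda)\ge(\delta K_0-K_1)\eta>0\ \text{ on }A_k.\tag{7}$$

The profiles $x^k$ decrease and lie in $[0,1]^n$. Grouping them greedily, we find indices $0=k_0<\dots<k_m=k^*$, with $m\le1+\varepsilon n/\eta$, such that
$$\|x^{k_l}-x^k\|_1\le\eta/\varepsilon\qquad\text{for }k_l\le k<k_{l+1}.$$
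For these $k$, every local weight satisfies $w^\top(x^{k_l}-x^k)\le\eta$.

Let $t_0$ be a sufficiently large integer multiple of $\lceil\log n\rceil$, and put $t^*=(m+1)t_0$. Let $\mathcal E_l$ be the event that
$$r_i(X(t);\theta,\lambda)>0\qquad\text{for all }i\notin U_{k_l}\text{ and all }t\in[lt_0,t^*].$$
The event $\mathcal E_0$ is certain. On $\mathcal E_l$, Lemma 1(a) shows that the closed loop coincides up to time $t^*$ with a modified process, which also protects $\mathcal V\setminus U_{k_l}$ from time $lt_0$ on.

For $l<m$, apply Lemma 5 to the modified process, started at time $lt_0$. Use all weights in $\mathcal W(x^k,\theta)$ with $k_l\le k<k_{l+1}$, and all times in $[(l+1)t_0,t^*]$. By (7),
$$\Pr(\mathcal E_l\setminus\mathcal E_{l+1})\le Kn^3(t^*)^2e^{-1/(K\varepsilon)}.$$
Since $t^*\le Kn\log n$, these probabilities sum to at most $1/4$ when $\varepsilon\log n$ is small enough.

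The last profile vanishes, so $\rho(C_{U_{k^*}})\le\delta/(1+\eta)$. Take $L=U_{k^*}$ and $a=1$ in Lemma 4. The modified process for $l=m$ has expected size at most $\mathbf 1^\top\bar M^{t_0}\mathbf 1\le1/4$ at time $t^*$. Thus $\Pr(T>t^*)\le1/2$ from every state, and $\mathbb ET\le2t^*$.

*Survival.* Let $U$ attain $\Lambda=\lambda_c((1-\eta)C)$. Let $x$ be its profile for $(1-\eta)C$, and take $\theta$ from Lemma 2. Lemma 3 and the two facts above give
$$\min_{w\in\mathcal W(x,\theta)}w^\top(X-x)\ge-\eta\quad\Longrightarrow\quad r_i(X;\theta,\lambda)\le(K_1-\delta K_0)\eta<0\ \text{ on }U.\tag{8}$$
Modify the controller by deleting $U$ from each protected set. By Lemma 1(b), the modified process coincides with the closed loop up to the first time that the hypothesis of (8) fails. Applying Lemma 6 to the modified process gives
$$\Pr(T\le t)\le Kn^2(t+1)^2e^{-1/(K\varepsilon)}.$$
Part (b) follows when the constant in the theorem is large enough. •

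**Remark 1 (On the Margin).** Some margin is needed, because $\lambda_c(aC)$ jumps from infinity to a finite value when $a\rho(C)$ passes $\delta$. The undecided window is nevertheless narrow for most transmission rates.

Let $1/2\le a<a'\le1$, and take an optimal set and its orientation for $aC$. Passing to $a'C$ raises the profile. By Lemma 3 and the Lipschitz bound, the scores rise by at most $K(a'-a)$. By (5), the function $\lambda_c(aC)-Ka$ is nonincreasing for some $K=K(\delta)$. It is also bounded where it is finite. By Markov's inequality, outside a set of $a\in[1/2,1]$ of measure $O(\sqrt\eta)$, Theorem 4 for $aC$ leaves undecided only an interval of $\lambda$ of length $O(\sqrt\eta)$. These bounds are uniform over networks. •

## IV. Two Examples

Consider a sequence of networks satisfying Assumption 1, with $\delta$ fixed and $\varepsilon\log n\to0$. For dense networks, where $\varepsilon=O(1/n)$, Theorem 4 separates extinction in time $O(\log n)$ from survival for time $e^{\Omega(n)}$.

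*Regular graphs.* Suppose that every $d_i$ equals a fixed $d\in(\delta,D]$. The profile of $\mathcal V$ is constant, so (3) gives $\lambda_c=1$. The same holds for all nearby multiples of $C$. By Theorem 4, the critical weight is
$$\mu_c=1/2,$$
whatever the geometry of the graph and whatever the reproduction number $d/\delta$ in this range. With equal edge weights and degree $\Delta\gg\log n$, the mean extinction time is $O(\log n)$ for each fixed $\mu<1/2$, by Theorem 1. For each fixed $\mu>1/2$, it is at least $e^{\Omega(\Delta)}$ from the fully infected state.

Now fix $1<\lambda<d/\delta$. For any orientation, $r_i(0;\theta,\lambda)=d-\lambda\delta>0$. By Lemma 3 with $\gamma=\varepsilon|X|$, all scores are positive whenever
$$|X|<\frac{d-\lambda\delta}{(2+2D+\lambda)\,\varepsilon}.$$
By Lemma 1(a) with $B=\mathcal V$, an outbreak of this size never infects another node. On a dense graph this covers outbreaks of linear size. The same controller thus contains every small outbreak perfectly and fails to end a fully established one. Tuning $\mu$ on simulated small outbreaks would not reveal the failure.

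*Biregular bipartite graphs.* Suppose that the two sides have fixed weighted degrees $d_+\ge d_-$, with $d_+d_->\delta^2$. The profile takes two values, determined by $x_+=f(d_+x_-)$ and $x_-=f(d_-x_+)$. Since $uf^{-1}(u)$ is increasing, $x_+\ge x_-$.

Put $\chi=x_+-x_--(\kappa-1)x_+x_-$. If $A$ contains $k$ nodes of the first side, the numerator in (3) is at most $kd_+\max\{\chi,0\}$. The denominator is at least $kd_+(1-x_+)x_-$. If $\chi\le0$, then $\lambda_c=1$. Otherwise the whole first side is a maximizer, and peeling it leaves no edges. By Theorem 3,
$$\lambda_c=\max\left\{1,\ \frac{x_+(1-\kappa x_-)}{x_-(1-x_+)}\right\}.$$
For $d_+<D$ this formula holds for nearby multiples of $C$ and is continuous in the multiple. The transition is then sharp, at $\mu_c=\lambda_c/(1+\lambda_c)$.

As $d_-\downarrow\delta^2/d_+$, the value $\lambda_c$ tends to $d_+/\delta$. Taking $\delta$ small shows that unequal degrees can move $\mu_c$ arbitrarily close to one.

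## V. Conclusions and Future Work

In this paper, we have shown that $\mu=1/2$ is the worst-case threshold of the controller of [6] for every common recovery law. Under Assumption 1 and with weak edges, we have identified the threshold of each network, up to a small margin, and shown how to compute it. The epidemic persists when some subpopulation supports an equilibrium at which no protective action saves enough future cost to justify its weighted price.

We have not located the transition for individual sparse graphs, or for individual networks with general recovery laws. The example of [6] has both features. The behavior at $\mu=1/2$ also remains open, as does the necessity of the factor $\varepsilon n$ in Theorem 4(a).
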